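\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Lo}{\mathbb{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
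\newcommand{\CC}{\mathcal{C}}
\newcommand{\DNN}{\mathcal{DNN}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\KZ}[1]{\mathcal{K}_{{\rm ZVP},#1}}
\newcommand{\KN}[1]{\mathcal{K}_{{\rm NN},#1}}

\title{Sharp comparison of generalized doubly nonnegative cones and their hierarchies over symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Nishijima and Nakata (NN) proved that, over products of a nonnegative orthant with second-order or positive semidefinite cones, their generalized doubly nonnegative cone is strictly smaller than the one given by the zeroth level of the Zuluaga--Vera--Pe\~na (ZVP) hierarchy.
In this study, we extend the comparison to all levels and all symmetric cones, and we find the exact order of the difference.
Over every nonpolyhedral symmetric cone of rank at least three, the $r$th ZVP level falls short of the \emph{zeroth} NN level by $\Theta(r^{-2})$ for the standard defining inequalities, and no finite system of inequalities gives a smaller order.
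Except over the product of a half-line and a second-order cone, this remains true after the constraints of Burer and Dong are added, and the worst-case error of the NN hierarchy has the order of the square of that of the ZVP hierarchy.
We also prove the conjectured inclusion of the NN cone in the Burer--Dong cone.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many nonconvex quadratic problems can be written as linear problems over the generalized completely positive cone $\CP(\K)$, which is generated by the matrices $xx^\top$ with $x$ in a closed cone $\K$~\cite{Burer2009,BD2012}.
Its dual is the generalized copositive cone
\[
\COP(\K)\coloneqq\{A\in\Sy^n\mid x^\top Ax\ge0\text{ for all }x\in\K\}.
\]
In applications $\K$ is usually a symmetric cone.
Both cones are intractable in general, so one has to choose among approximations.

Two inner-approximation hierarchies for $\COP(\K)$ generalize that of Parrilo~\cite{Parrilo2000}.
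The ZVP-type hierarchy of Zuluaga, Vera, and Pe\~na~\cite{ZVP2006} multiplies polynomial inequalities that describe $\K$.
The NN-type hierarchy of Nishijima and Nakata~\cite{NNhier} writes the points of $\K$ as squares in a Jordan algebra.
The duals of their zeroth levels are called generalized doubly nonnegative (GDNN) cones.
A third GDNN cone, the BD-type cone, is due to Burer and Dong~\cite{BD2012}.

The closest earlier work is the comparison of these three cones by Nishijima and Nakata~\cite{NN}.
Their main result is that the NN-type cone is strictly included in the ZVP-type cone when $\K$ is the product of a nonnegative orthant with second-order cones or with real positive semidefinite cones.
They left open the higher levels, the remaining symmetric cones, and the position of the BD-type cone in the semidefinite case.
In the second-order case they conjectured that the BD-type cone includes the NN-type cone.

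In the present work we answer these questions and replace strict inclusion with a sharp estimate (Theorem~\ref{thm:main} and Table~\ref{tab:main}).
The inclusions turn out to have short proofs, and our main contribution is the size of the gaps.
If $\K$ is nonpolyhedral and has rank at least three, then some problem solved exactly by the NN-type GDNN cone has error at least $cr^{-2}$ at level $r$ of the ZVP-type hierarchy, \emph{whatever finite description of $\K$ is used}.
Unless $\K$ is the product of a half-line and a second-order cone, this persists when the BD-type constraints are added.
We prove a matching upper bound for a class of standard descriptions, and we determine the exact convergence rate of both hierarchies over every symmetric cone.
The choice of description matters for the inclusion itself: the theorem of~\cite{NN} is false for quaternionic matrices described by their principal minors (Example~\ref{ex:quat}).

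Convergence rates of sum-of-squares hierarchies have been studied intensively.
On the sphere, Fang and Fawzi~\cite{FF2021} obtained $O(r^{-2})$ with polynomial kernels, a tool that we also use.
Blomenhofer et al.~\cite{B2026} improved this to $O(r^{-4})$, and did so under the linear independence constraint qualification in general; see also Zhao and Gan~\cite{ZG2026}.
The upper bound for the NN-type hierarchy in Table~\ref{tab:main} is an instance of this result and is not claimed as new.
Degenerate descriptions are treated in these two papers and in~\cite{HVZ2026}, and a quadratic rate is known when the \L ojasiewicz exponent is one.
The descriptions used in~\cite{NN} satisfy neither the constraint qualification nor this condition.
For example, $(1,0,\delta,0)$ has distance of order $\delta$ from $\R_+\times\Lo^3$ but violates its inequalities only by $\delta^2$.

Our lower bounds of order $r^{-2}$ use growth estimates for polynomials, an idea that goes back to the univariate example of Stengle~\cite{Stengle1996}, solved exactly by Henrion~\cite{Henrion2025}.
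Our lower bound for the NN-type hierarchy makes the scaling arguments of~\cite{DDGH2013,Reznick2005} quantitative.
Lower bounds of order $r^{-4}$ are already known for particular forms on the sphere (see, e.g.,~\cite{Avg2026}); here the form has to come from a copositive matrix over the given cone.
That no level is exact in rank at least five also follows from a theorem of Nishijima~\cite{N2026a}.

Section~\ref{sec:prelim} collects notation and tools.
Section~\ref{sec:cones} defines the cones and the gaps between them.
Section~\ref{sec:analysis} states and proves the main theorem, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\Sy^n$ for the real symmetric matrices of order $n$, $\Sy^n_+$ for the positive semidefinite ones, $\Lo^k$ for the second-order cone in $\R^k$, and $S^{k-1}$ for the unit sphere in $\R^k$.
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\CC^*$ is the dual of a cone $\CC$.
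A matrix $A\in\Sy^n$ is identified with the form $q_A(x)\coloneqq x^\top Ax$.
Positive constants $c$ and $C$ may change from line to line.
They may depend on the underlying cone and its description, but never on a level or a degree.

SOS stands for ``sum of squares of real polynomials.''
The SOS polynomials of bounded degree form a closed cone.
We often use the following fact.
\begin{enumerate}
\item[(S)] If $f$ is a quadratic form in the entries of a polynomial vector $v$, then $C\|v\|^2\pm f$ are SOS for large $C$.
In particular, if $f$ is a form of degree $2k$, then $C\|x\|^{2k}\pm f(x)$ are SOS for large $C$ (take $v=x^{\otimes k}$).
\end{enumerate}

\subsection{Euclidean Jordan algebra and symmetric cone}\label{subsec:eja}
We refer to~\cite{FK1994} for the facts recalled here.
Throughout, $\E=\R^n$ is a Euclidean Jordan algebra with product $\circ$, identity $e$, and associative inner product $x^\top y$.
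Its cone of squares $\K$ is self-dual.
Hence, for $s\in\K$, the quadratic form $s^\top(x\circ x)$ is nonnegative and therefore SOS.
A subalgebra $\F$ is again a Euclidean Jordan algebra.
Its cone $\F_+=\K\cap\F$ is self-dual in $\F$, so the orthogonal projection onto $\F$ maps $\K$ into $\F_+$.

The algebra $\E$ is an orthogonal sum of simple ideals $\E_1,\dots,\E_N$.
On $\E_h$ we have $x^\top y=w_h\tr(x\circ y)$ for some $w_h>0$.
A simple algebra of rank one is $\R$, and one of rank two has the cone $\Lo^k$ with $k\ge3$.
One of rank $\rho\ge3$ consists of the Hermitian matrices of order $\rho$ over the reals, the complex numbers, the quaternions, or (for $\rho=3$) the octonions.

In a simple algebra of rank $\rho$, let $\chi_k(x)$ be the $k$th elementary symmetric function of the eigenvalues $\lambda_1,\dots,\lambda_\rho$ of $x$.
It is a form of degree $k$, with $\chi_0=1$, $\chi_1=\tr$, $\chi_\rho=\det$, and $\chi_k=0$ for $k>\rho$.
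For a real univariate polynomial $p$, the element $p(x)$ has eigenvalues $p(\lambda_j)$.
If $\rho=3$, the adjugate $x^\#\coloneqq x\circ x-\chi_1(x)x+\chi_2(x)e$ has eigenvalues $\lambda_2\lambda_3,\lambda_1\lambda_3,\lambda_1\lambda_2$ in the Jordan frame of $x$, so
\begin{equation}\label{eq:adj}
(x\circ x)^\#=x^\#\circ x^\#.
\end{equation}
For $x\in\E$, we write $\chi_{h,k}(x)$ for $\chi_k$ of the component of $x$ in $\E_h$.

\begin{lemma}\label{lem:chi}
In a simple algebra, $\chi_k(x\circ x)$ is SOS for every $k$.
\end{lemma}
\begin{proof}
This is clear for $k\le1$, and $\det(x\circ x)=\det(x)^2$.
For $\rho=3$, \eqref{eq:adj} gives $\chi_2(x\circ x)=\tr(x^\#\circ x^\#)$.

For $\rho\ge4$, regard $x$ as a quaternionic Hermitian matrix, and let $\hat x$ be its usual complex representation of order $2\rho$.
Let $J$ be block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.
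The spectral theorem gives $\hat x=U\Lambda U^*$, where $\Lambda=\Diag(\lambda_1,\lambda_1,\dots,\lambda_\rho,\lambda_\rho)$ and $U$ is unitary with $UJU^\top=J$.
Thus $\hat xJ=U\Lambda JU^\top$ is skew-symmetric.
It represents the bivector $\omega(x)=\sum_j\lambda_ju_{2j-1}\wedge u_{2j}$, where the $u_j$ are the columns of $U$.
The map $\omega$ is real linear, and the squared Hermitian norm of $\omega(x)^{\wedge k}/k!$ is $\sum_{|I|=k}\prod_{j\in I}\lambda_j^2=\chi_k(x\circ x)$.
\end{proof}

Up to isomorphism, we divide the symmetric cones into four classes:
\begin{enumerate}[(a)]
\item $\R_+^k$ with $k\le4$, and $\Lo^k$ with $k\ge3$;
\item $\R_+^k$ with $k\ge5$;
\item $\R_+\times\Lo^k$ with $k\ge3$;
\item all others.
\end{enumerate}
Classes (c) and (d) together consist of the nonpolyhedral cones of rank at least three.
In class (d), at least one of the following holds:
\begin{enumerate}
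\item[(d1)] Some simple ideal has rank at least three. Then $\E$ has a subalgebra $\Sy^3$.
\item[(d2)] Some simple ideal has rank two, and its orthogonal complement has rank at least two. Then $\E$ has a subalgebra $\R^2\times\Sy^2$.
\end{enumerate}

\subsection{Polynomial approximation}
Let $T_m$ be the Chebyshev polynomial of degree $m\ge1$, and define the polynomials
\[
T(t)\coloneqq T_m(1-2t),\qquad \Phi(t)\coloneqq\frac{1-T(t)}{2m^2t}.
\]
Since $|T_m'|\le m^2=T_m'(1)$ on $[-1,1]$ and $T_m$ is convex on $[1,\infty)$, we have
\begin{equation}\label{eq:cheb}
0\le\Phi(t)\le1\ \text{ and }\ m^2t\,\Phi(t)\le1\quad(0\le t\le1),\qquad \Phi(t)\ge1\quad(t\le0).
\end{equation}
Moreover, $|T|\le\cosh2<4$ on $[-m^{-2},1]$.
The next lemma is the usual Jackson construction.

\begin{lemma}\label{lem:kernel}
Fix $k\ge2$.
For each $m$ there is a univariate polynomial $\kappa$ of degree at most $(k+2)m$ such that the numbers
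\[
\gamma_l\coloneqq\int_{S^{k-1}}\kappa(\xi^\top y)^2\|\xi-y\|^{2l}\,dy,
\]
which do not depend on $\xi\in S^{k-1}$, satisfy $\gamma_0=1$, $\gamma_1\le Cm^{-2}$, and $\gamma_2\le Cm^{-4}$.
\end{lemma}
\begin{proof}
Start with $\kappa(\cos\theta)=\Phi(\sin^2(\theta/2))^{k+2}$.
The function
\[
\Phi(\sin^2(\theta/2))=\left(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\right)^2
\]
is at least $4/\pi^2$ on $[0,1/m]$ and at most $\min\{1,\pi^2(m\theta)^{-2}\}$ on $[0,\pi]$.
Integration against $\sin^{k-2}\theta\,d\theta$ gives $\gamma_0\ge cm^{1-k}$ and $\gamma_l\le Cm^{1-k-2l}$ for $l=1,2$.
Now normalize $\kappa$.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $P$ be a trigonometric polynomial of degree at most $d$, where $d\ge1$.
If $|P(\theta)|\le(d^{-1}+|\theta|)^2$ on $\R$, then $|P(\zeta)|\le Cd^{-2}$ for all complex $\zeta$ with $|\zeta|\le2/d$.
Here $C$ is absolute.
\end{lemma}
\begin{proof}
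The entire function $G(\zeta)=P(\zeta)(\sin(d\zeta)/(d\zeta))^2$ has exponential type at most $3d$, and $|G|\le4d^{-2}$ on $\R$.
The Phragm\'en--Lindel\"of principle gives $|G(\zeta)|\le4d^{-2}\exp(3d|\mathrm{Im}\,\zeta|)$; see~\cite[Chapter~6]{Boas1954}.
Finally, $\sin(u)/u$ has no zero in the disk $|u|\le2$.
\end{proof}

\section{Generalized Doubly Nonnegative Cones and Their Hierarchies}\label{sec:cones}
From now on we usually omit $\K$ from the notation.

\subsection{ZVP-type hierarchy}
A \emph{description} of $\K$ is a finite family of nonconstant forms $\phi_1,\dots,\phi_L$, one of which is $e^\top x$, such that $\K=\{x\mid\phi_i(x)\ge0\text{ for all }i\}$.
Let $E^{n,d}$ be the convex cone generated by the forms $\psi^2\phi_{i_1}\cdots\phi_{i_k}$ of degree $d$, where $k\ge0$ and $\psi$ is a form.
Following~\cite{NN,ZVP2006}, put
\[
\KZ{r}\coloneqq\{A\in\Sy^n\mid(e^\top x)^rq_A(x)\in E^{n,r+2}\},\qquad \DNN_{{\rm ZVP},r}\coloneqq\KZ{r}^*.
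\]
The cones $\KZ{r}$ increase with $r$ and lie between $\Sy^n_+$ and $\COP$.
The ZVP-type GDNN cone is $\DNN_{\rm ZVP}\coloneqq\DNN_{{\rm ZVP},0}$.

\begin{definition}
A description is \emph{standard} if
\begin{enumerate}
\item[(D1)] $\phi_i(x\circ x)$ is SOS for every $i$, and
\item[(D2)] $\chi_{h,k}\in E^{n,k}$ for all $h$ and $k$.
\end{enumerate}
\end{definition}

By Lemma~\ref{lem:chi}, the forms $\chi_{h,k}$ with $k\ge1$, together with $e^\top x$, give a standard description of every symmetric cone.
For products of orthants and cones $\Lo^k$ with $k\ge3$, it is the description of~\cite{NN} up to positive factors.
For real positive semidefinite factors, \cite{NN} uses all principal minors.
This is also standard: (D1) is the Cauchy--Binet formula, and $\chi_k$ is a sum of principal minors.
For the polyhedral factor $\Lo^2$, see Remark~\ref{rem:L2}.

It is convenient to dehomogenize.
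Let $H\coloneqq\{x\mid e^\top x=1\}$, and let $B\coloneqq\K\cap H$, a compact set.
Let $\T_d$ be the convex cone of polynomials that agree on $H$ with an element of $E^{n,d}$.
It contains the SOS polynomials of degree at most $d$, and
\[
\T_d\subseteq\T_{d+1},\qquad\T_d\T_{d'}\subseteq\T_{d+d'},\qquad A\in\KZ{r}\iff q_A\in\T_{r+2}.
\]
Assume (D2).
Squaring $e^\top x=\sum_hw_h\chi_{h,1}(x)$ and using $\chi_1(x)^2=\tr(x\circ x)+2\chi_2(x)$, we obtain
\begin{equation}\label{eq:ball}
R^2-\|x\|^2\in\T_2,\qquad\text{where }R\coloneqq(\min_hw_h)^{-1/2}.
\end{equation}
In particular, $ee^\top$ is then an interior point of $\KZ{0}$.

\subsection{NN-type hierarchy and BD-type cone}
The NN-type hierarchy~\cite{NNhier} is the increasing sequence of closed convex cones
\[
\KN{r}\coloneqq\{A\in\Sy^n\mid\|x\|^{2r}q_A(x\circ x)\text{ is SOS}\}\subseteq\COP.
\]
Put $\DNN_{{\rm NN},r}\coloneqq\KN{r}^*$ and $\DNN_{\rm NN}\coloneqq\DNN_{{\rm NN},0}$.
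Since $e^\top(x\circ x)=\|x\|^2$, fact (S) shows that $ee^\top$ is interior to $\KN{0}$.

The BD-type cone $\DNN_{\rm BD}$ consists of the $X\in\Sy^n_+$ that map every extreme ray of $\K$ into $\K$~\cite{BD2012}.
Equivalently, $\DNN_{\rm BD}=(\Sy^n_+ +\PP)^*$, where $\PP$ is the convex cone generated by the forms $(s^\top x)(t^\top x)$ with $s,t\in B$.
These forms make up a compact set and take the value $1$ at $e$, so $\PP$ is closed.
Note that
\[
\DNN_{{\rm ZVP},r}\cap\DNN_{\rm BD}=(\KZ{r}+\PP)^*.
\]

\subsection{Gaps between relaxations}
For convex cones $\mathcal A,\CC\subseteq\Sy^n$, define
\begin{align*}
\err(A;\CC)&\coloneqq\inf\{\epsilon\ge0\mid A+\epsilon ee^\top\in\CC\},\\
\gap(\mathcal A;\CC)&\coloneqq\sup\{\err(A;\CC)\mid A\in\mathcal A,\ \|A\|\le1\}.
\end{align*}
If $ee^\top$ is interior to $\CC$, conic duality gives
\begin{equation}\label{eq:dual}
\err(A;\CC)=\max\bigl\{0,\,-\min\{\langle A,X\rangle\mid X\in\CC^*,\ e^\top Xe=1\}\bigr\},
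\end{equation}
and $\err(A;\CC)=0$ exactly when $A\in\cl\CC$.
So if $q_A$ has minimum zero on $B$, then $\err(A;\CC)$ is the error made by relaxing $\CP$ to $\CC^*$.
We study four nonincreasing sequences:
\begin{align*}
\alpha_r&\coloneqq\gap(\KN{0};\KZ{r}),&
\beta_r&\coloneqq\gap(\KN{0};\KZ{r}+\PP),\\
\epsilon_r^{\rm ZVP}&\coloneqq\gap(\COP;\KZ{r}),&
\epsilon_r^{\rm NN}&\coloneqq\gap(\COP;\KN{r}).
\end{align*}
Clearly $\beta_r\le\alpha_r\le\epsilon_r^{\rm ZVP}$.
In this notation, the strictness proved in~\cite{NN} is the statement $\alpha_0>0$ for the two families considered there.

\section{Analysis on the Three Types of Relaxation}\label{sec:analysis}
We write $\Theta(r^{-k})$ for a quantity that lies between $cr^{-k}$ and $Cr^{-k}$ for all $r\ge1$.

\begin{theorem}\label{thm:main}
Let $\K$ be any symmetric cone.
\begin{enumerate}[(i)]
\item $\DNN_{\rm NN}\subseteq\DNN_{\rm BD}$.
Under {\rm(D1)}, $\KZ{r}\subseteq\KN{r}$ for every $r\ge0$.
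\item For every description, $\alpha_r\ge cr^{-2}$ in classes {\rm(c)} and {\rm(d)}, and $\beta_r\ge cr^{-2}$ in class {\rm(d)}, for all $r\ge1$.
\item For every standard description, the four gaps are as in Table~\ref{tab:main}.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{Exact orders of the gaps. The zero entries hold for all $r\ge0$.}\label{tab:main}
\smallskip
\begin{tabular}{llcccc}
\hline
&$\K$&$\beta_r$&$\alpha_r$&$\epsilon_r^{\rm ZVP}$&$\epsilon_r^{\rm NN}$\\
\hline
(a)&$\R_+^k$ $(k\le4)$, $\Lo^k$ $(k\ge3)$&$0$&$0$&$0$&$0$\\
(b)&$\R_+^k$ $(k\ge5)$&$0$&$0$&$\Theta(r^{-4})$&$\Theta(r^{-4})$\\
(c)&$\R_+\times\Lo^k$ $(k\ge3)$&$0$&$\Theta(r^{-2})$&$\Theta(r^{-2})$&$0$\\
(d)&all others&$\Theta(r^{-2})$&$\Theta(r^{-2})$&$\Theta(r^{-2})$&$\Theta(r^{-4})$\\
\hline
\end{tabular}
\end{table}

Parts (i) and (ii) are proved in Sections~\ref{subsec:incl} and~\ref{subsec:lower}.
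The rest of the section proves (iii).

\subsection{Inclusion relationship}\label{subsec:incl}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $s,t\in\K$, the product of $s^\top(x\circ x)$ and $t^\top(x\circ x)$ is SOS because both factors are.
Hence $\Sy^n_+ +\PP\subseteq\KN{0}$, and dualizing gives the first claim.

Next, let $A\in\KZ{r}$, so that $(e^\top z)^rq_A(z)$ is a sum of terms $\psi(z)^2\phi_{i_1}(z)\cdots\phi_{i_k}(z)$.
Substitute $z=x\circ x$.
The sum becomes $\|x\|^{2r}q_A(x\circ x)$, and every term becomes SOS by (D1).
\end{proof}

The inclusion can fail for a natural description that violates (D1).
The reason is that the quaternionic Cauchy--Schwarz inequality has no SOS certificate, as observed by Ge and Tang~\cite{GT2023}.

\begin{example}\label{ex:quat}
Describe the cone of quaternionic positive semidefinite matrices of order four by its principal minors and trace.
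Then $q(z)=z_{11}z_{22}-|z_{12}|^2$ lies in $\KZ{0}$.
For $x=\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ with $Y$ of order two, $q(x\circ x)$ is a nonzero quartic in $Y$.
It vanishes whenever $Y$ is a column times a row.

If it were SOS, some nonzero quadratic form would vanish on all such products.
After complexification, this form would vanish on all products of a complex $4\times2$ matrix and a complex $2\times4$ matrix.
It would then vanish on every linear combination of two matrix units, and so would be zero.
Thus $q\notin\KN{0}$, and $\DNN_{\rm NN}\not\subseteq\DNN_{\rm ZVP}$.
\end{example}

\subsection{Lower bounds for arbitrary descriptions}\label{subsec:lower}
Fix any description.
For $\tau\in\K\setminus\{0\}$, let $\Gamma(\tau)$ be the polyhedral cone generated by the gradients $\nabla\phi_i(\tau)$ with $\phi_i(\tau)=0$.
If a form is nonnegative on $\K$ and vanishes at $\tau$, then its gradient at $\tau$ lies in $\K\cap\tau^\perp$.
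Hence $\Gamma(\tau)\subseteq\K\cap\tau^\perp$.

\begin{lemma}\label{lem:gradient}
Let $A_j\in\KZ{r_j}$.
If $A_j\to A$ and $(r_j+2)^2q_{A_j}(\tau)\to0$, then $A\tau\in\Gamma(\tau)$.
\end{lemma}
\begin{proof}
We may assume $\tau\in B$.
Put $d=r_j+2$ and $\eta_j=d^2q_{A_j}(\tau)$.
On $H$ we have
\[
q_{A_j}=\sum_{I\subseteq\{1,\dots,L\}}\sigma_I\phi_I,\qquad\phi_I\coloneqq\prod_{i\in I}\phi_i,
\]
where the $\sigma_I$ depend on $j$ and are SOS of degree at most $d$.
Fix $x\in B$.

First consider a set $I$ with $\phi_I(\tau)>0$.
Choose $t_0\in(0,1]$, independently of $j$, such that $v=t_0(x-\tau)$ satisfies $\phi_I(\tau+tv)\ge c$ for $t\in[0,1]$.
The polynomial $f(t)=\sigma_I(\tau+tv)$ is nonnegative on all of $\R$.
Every term of the sum is nonnegative on $B$, so
\[
f(t)\le Cq_{A_j}(\tau+tv)\le C(\eta_jd^{-2}+t)\qquad(0\le t\le1).
\]
Apply Lemma~\ref{lem:growth} to a constant multiple of $f(\sin^2(\theta/2))$.
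Since $|2\arcsin\sqrt t|\le\pi|t|^{1/2}$ for $|t|\le1$, we get $|f(t)|\le Cd^{-2}$ for complex $t$ with $|t|\le1/(4d^2)$.
Cauchy's estimates then yield
\[
0\le f(t)\le f(0)+f'(0)t+Cd^2t^2\qquad(t\in\R,\ |t|\le1/(8d^2)).
\]
Taking $t=\pm\eta d^{-2}$ gives $|f'(0)|\le C(\eta_j/\eta+\eta)$ for every $\eta\in(0,1/8]$.
Hence $f'(0)\to0$, and also $f(0)\to0$.
The derivative of $\sigma_I\phi_I$ at $\tau$ in the direction $x-\tau$ therefore tends to zero.

If instead $\phi_I(\tau)=0$, the gradient of $\sigma_I\phi_I$ at $\tau$ is $\sigma_I(\tau)\nabla\phi_I(\tau)\in\Gamma(\tau)$.
Let $g_j$ be the sum of these gradients.
We have shown that $(2A_j\tau-g_j)^\top(x-\tau)\to0$ for each $x\in B$.
Now $g_j^\top\tau=0$, $\tau^\top A_j\tau\to0$, and $B$ spans $\R^n$.
Thus $g_j\to2A\tau$, and the claim follows because $\Gamma(\tau)$ is closed.
\end{proof}

For a nonincreasing sequence $a_r\in[0,\infty]$, the bound $a_r\ge cr^{-2}$ for all $r\ge1$ follows from $\liminf r^2a_r>0$.
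We use this in the next two propositions, which prove Theorem~\ref{thm:main}(ii).

\begin{proposition}\label{prop:alpha}
In classes {\rm(c)} and {\rm(d)}, there is $A\in\PP\subseteq\KN{0}$ with $\err(A;\KZ{r})\ge cr^{-2}$.
\end{proposition}
\begin{proof}
There is a primitive idempotent $\tau$ orthogonal to infinitely many extreme rays of $\K$.
Indeed, take $\tau$ in a simple ideal of rank at least three if there is one, and otherwise outside a simple ideal of rank two.
The polyhedral cone $\Gamma(\tau)\subseteq\K$ contains only finitely many extreme rays of $\K$.
Hence there is $s\in(\K\cap\tau^\perp)\setminus\Gamma(\tau)$.

Put $A=\tau s^\top+s\tau^\top$.
Then $q_A(\tau)=0$ and $A\tau=\|\tau\|^2s\notin\Gamma(\tau)$.
By Lemma~\ref{lem:gradient}, we cannot have $A+\epsilon_jee^\top\in\KZ{r_j}$ with $r_j\to\infty$ and $r_j^2\epsilon_j\to0$.
\end{proof}

\begin{remark}\label{rem:L2}
In~\cite{NN}, a factor $\Lo^2\cong\R_+^2$ is described by $x_1\ge0$ and $x_1^2-x_2^2\ge0$.
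This satisfies (D1), so Theorem~\ref{thm:main}(i) applies.
If there is also an orthant factor, the last proof works with $\tau$ a coordinate vector of the orthant and $s=(1,1)\in\Lo^2$.
So the strict inclusion of~\cite{NN} extends to every level in this case too.
\end{remark}

The matrix in Proposition~\ref{prop:alpha} is certified by the BD-type constraints.
To bound $\beta_r$ we need different matrices.

\begin{proposition}\label{prop:beta}
In class {\rm(d)}, there is $A\in\KN{0}$ with $\err(A;\KZ{r}+\PP)\ge cr^{-2}$.
\end{proposition}
\begin{proof}
We will construct a subalgebra $\F$, a nonzero $\tau\in\F_+$, and a family of matrices $A\in\KN{0}$ with $q_A(\tau)=0$.
Let $Q$ be the restriction of $q_A$ to $\F$, and let $\ell$ be the differential of $Q$ at $\tau$.
Let $\F_+^*$ be the cone of linear forms on $\F$ that are nonnegative on $\F_+$.
The family will have two properties:
\begin{enumerate}
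\item[(P1)] $\ell$ spans an extreme ray of $\F_+^*$, and infinitely many rays occur in this way.
\item[(P2)] If $a\in\F_+^*$ and $Q\ge a\ell$ on $\F_+$, then $a(\tau)=0$.
\end{enumerate}

\emph{These properties suffice.}
The restrictions to $\F$ of the forms $g^\top x$ with $g\in\Gamma(\tau)$ make up a polyhedral subcone of $\F_+^*$.
By (P1), we can choose $A$ so that $\ell$ lies outside it.
Suppose that
\[
A+\epsilon_jee^\top=A_j+P_j,\qquad A_j\in\KZ{r_j},\quad P_j\in\PP,\quad r_j\to\infty,\quad r_j^2\epsilon_j\to0.
\]
Both summands lie in the pointed closed cone $\COP$, so they are bounded.
Passing to a subsequence, we obtain $A=A'+P$ with $A_j\to A'\in\COP$ and $P\in\PP$.
Since $0\le q_{A_j}(\tau)\le C\epsilon_j$, Lemma~\ref{lem:gradient} gives $A'\tau\in\Gamma(\tau)$.

Both $q_{A'}$ and $q_P$ vanish at $\tau$.
Their differentials at $\tau$, restricted to $\F$, lie in $\F_+^*$ and sum to $\ell$, so both are multiples of $\ell$.
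By the choice of $A$, the first is zero.
On $\F$, write $q_P=\sum_ia_ib_i$ with $a_i,b_i\in\F_+^*$ and $b_i(\tau)=0$.
Then $\ell=\sum_ia_i(\tau)b_i$.
So for some $i$ we have $a_i(\tau)>0$ and $b_i$ is a positive multiple of $\ell$.
As $Q\ge a_ib_i$ on $\F_+$, this contradicts (P2).

\emph{Construction in case (d1).}
In a simple ideal of rank at least three, let $\V$ be the subalgebra of matrices supported on the leading $3\times3$ block.
Let $e'$ be its identity and $\Pi$ the orthogonal projection onto it.
Take $\F=\Sy^3\subseteq\V$ and $\tau=E_{11}$, where $E_{ij}$ denotes a matrix unit.
For a unit vector $u=(0,u_2,u_3)\in\R^3$, put $Q_0(y)=\tr((uu^\top)\circ y^\#)$ for $y\in\V$.
By \eqref{eq:adj}, $Q_0(y\circ y)$ is SOS.
Define
\[
q_A(x)=Q_0(\Pi x)+M(e^\top x)((e-e')^\top x).
\]

Write $x=y+w$ with $y\in\V$ and $w\in\V^\perp$.
Associativity of the inner product gives $\Pi(x\circ x)=y\circ y+\Pi(w\circ w)$.
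Hence every monomial of $Q_0(\Pi(x\circ x))-Q_0(y\circ y)$ has degree at least two in $w$, so this difference is a quadratic form in $x\otimes w$.
The Peirce decomposition with respect to $e'$ gives $(e-e')^\top(x\circ x)\ge\|w\|^2/2$.
By (S), $A\in\KN{0}$ for large $M$.

On $\F$ we have $Q(z)=u^\top\adj(z)u$ and $\ell(z)=v^\top zv$, where $v=(0,u_3,-u_2)$.
This proves (P1).
Let $v_\pm=(1,0,0)\pm v$ and $z_\pm=v_\pm v_\pm^\top$.
Then $Q(z_\pm)=0$ and $\ell(z_\pm)=1$, so $a(z_\pm)=0$ for every $a$ as in (P2).
Since $z_++z_-=2\tau+2vv^\top$, we get $a(\tau)=0$.

\emph{Construction in case (d2).}
On the simple ideal with cone $\Lo^k$, use the coordinates
\[
z_{11}=z_1+z_2,\qquad z_{22}=z_1-z_2,\qquad z_{12}=z_3,\qquad z'=(z_4,\dots,z_k).
\]
The subalgebra $z'=0$ is $\Sy^2$.
Choose nonzero orthogonal idempotents $c_1,c_2$ in the complementary ideal.
Let $\F=\R c_1\oplus\R c_2\oplus\Sy^2$ and $\tau=c_1+c_2$.
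For $z\in\E$, put $t_i=c_i^\top z/\|c_i\|^2$ and
\[
q_A(z)=(t_1-t_2)^2+2t_1(z_{22}+2z_{12})+2t_2z_{11}+4z_{11}z_{22}.
\]
If $z=x\circ x$, then $t_1$ and $t_2$ are SOS in $x$, and
\[
z_{ii}=x_{ii}^2+x_{12}^2+\|x'\|^2,\qquad z_{12}=x_{12}(x_{11}+x_{22}).
\]
Consequently,
\begin{align*}
q_A(x\circ x)={}&(t_1-t_2+2x_{11}x_{12})^2+2t_1\bigl((x_{12}+x_{22})^2+\|x'\|^2\bigr)\\
&+2t_2\bigl((x_{11}+x_{12})^2+\|x'\|^2\bigr)+4(z_{11}z_{22}-x_{11}^2x_{12}^2).
\end{align*}
Each of the four terms is SOS, so $A\in\KN{0}$.

Here $\ell=2(z_{11}+2z_{12}+z_{22})$, which is extreme.
Write the points of $\F$ as $(t_1,t_2,z)$.
At $(t,0,E_{11})$ and at $(0,t,E_{22})$ we have $Q=t^2$ and $\ell=2$.
So every $a$ as in (P2) satisfies $2t\,a(c_i)\le t^2$ for all $t\ge0$ and $i=1,2$.
This gives $a(\tau)=0$.
Finally, rotations of the coordinates $(z_2,z_3)$ are automorphisms of $\E$ that preserve $\F$ and fix $\tau$.
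Composing $q_A$ with them gives a family satisfying (P1) and (P2).
\end{proof}

\subsection{Upper bound for the ZVP-type hierarchy}\label{subsec:upper}
The main step is to certify nonnegative linear forms.
The characteristic polynomial gives a certificate with a determinant as its denominator.
We remove the denominator at the cost of only a constant factor in the degree.

\begin{lemma}\label{lem:linear}
Assume {\rm(D2)}.
There is an integer $C$ such that, for all large $m$ and all $s\in\K$,
\[
s^\top x+C\|s\|m^{-2}\in\T_{Cm}.
\]
\end{lemma}
\begin{proof}
Write $f\preceq g$ if $g-f\in\T_{Cm}$ with $C$ independent of $m$.
Such relations can be added, and multiplied by polynomials $\succeq0$, a bounded number of times.

Fix a simple ideal $\V$ of rank $\rho$ with identity $e'$, and put $|y|^2=\tr(y\circ y)$ on $\V$.
By (S), the polynomial $C_0|u|^2|y|^2-|u\circ y|^2$ is SOS in $(u,y)$ for some $C_0$.
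From now on, let $u$ be the component of $x$ in $\V$ times a fixed positive constant.
By \eqref{eq:ball}, we can choose that constant so that $1-C_0|u|^2\in\T_2$.
Let $\lambda_1,\dots,\lambda_\rho$ be the eigenvalues of $u$.
By (D2), $\chi_k(u)\succeq0$ for all $k$.

\emph{Step 1: if $p\ge0$ on $[-1,1]$ and $\deg p=O(m)$, then $\tr p(u)\succeq0$.}
By the Markov--Luk\'acs theorem, $p$ is a sum of terms $\psi(t)^2$ and $(1-t^2)\psi(t)^2$ of degree at most $\deg p+1$.
With $y=\psi(u)$, their traces are $|y|^2$ and
\[
(1-C_0|u|^2)|y|^2+\bigl(C_0|u|^2|y|^2-|u\circ y|^2\bigr).
\]
Both are $\succeq0$.

\emph{Step 2: a certificate with a denominator.}
Let $\mathrm i$ be the imaginary unit, and write $T(\mathrm i/m^2)=a+\mathrm ib$.
As $m\to\infty$, this number tends to $\cos(2\sqrt{\mathrm i})\approx0.34-1.91\mathrm i$.
So $|a|\le1/2$ and $1\le|b|\le2$ for large $m$.
Define the complex polynomials
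\[
p(t)=\frac{T(t)-a-\mathrm ib}{m^2t-\mathrm i},\qquad f(t)=(1+m^2t)p(t)=f_1(t)+\mathrm if_2(t),
\]
where $f_1$ and $f_2$ are real, and put $g=f_1^2+f_2^2$.
For real $t$ we have $g\le2((T-a)^2+b^2)$.
Hence $g\le50$ on $[-m^{-2},1]$.

For $j=0,\dots,\rho$, the polynomial
\[
p_j(t)=100-g(t)+g(t)\Phi(t)^\rho(-m^2t)^j
\]
is nonnegative on $[-1,1]$.
Indeed, by \eqref{eq:cheb}, its last term is at least $-g$ on $[0,1]$, at least $0$ on $[-m^{-2},0]$, and at least $g$ on $[-1,-m^{-2}]$.
Put
\[
D=\det(e'+m^2u)=\sum_{k=0}^\rho m^{2k}\chi_k(u)\succeq0,\qquad
\mu=\tr g(u)=|f_1(u)|^2+|f_2(u)|^2.
\]
Every eigenvalue $\lambda$ of $u$ satisfies $\sum_km^{2k}\chi_k(u)(-m^2\lambda)^{\rho-k}=0$.
Together with Step~1, this gives
\begin{equation}\label{eq:denominator}
D\,(100\rho-\mu)=\sum_{k=0}^\rho m^{2k}\chi_k(u)\tr p_{\rho-k}(u)\succeq0.
\end{equation}

\emph{Step 3: removing the denominator.}
Extend $\det$ to the complexification of $\V$.
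Then $\det p(u)=\prod_jp(\lambda_j)$ is a complex polynomial in $u$ of degree $O(m)$.
Its squared modulus $W$ is SOS, and so is
\[
Z\coloneqq WD^2=\bigl|\det(f_1(u)+\mathrm if_2(u))\bigr|^2.
\]
The right-hand side is a form of degree $2\rho$, independent of $m$, evaluated at $(f_1(u),f_2(u))$.
By (S), $Z\preceq C_1\mu^\rho$ with $C_1$ independent of $m$.

Multiplying \eqref{eq:denominator} by $WD$ gives $Z\mu\preceq100\rho Z$.
Since $\mu$ is SOS, we can iterate this $\rho$ times:
\[
Z^2\preceq C_1Z\mu^\rho\preceq C_2Z,\qquad C_2\coloneqq C_1(100\rho)^\rho.
\]
The identity $C_2(C_2-Z)=(C_2-Z)^2+(C_2Z-Z^2)$ now shows that $Z\preceq C_2$.

\emph{Step 4: a bound on $T(u)$.}
Because every product $\chi_k(u)\chi_l(u)$ is $\succeq0$,
\[
\prod_j|m^2\lambda_j-\mathrm i|^2=\sum_{k,l}m^{2k+2l}\chi_k(u)\chi_l(u)\cos\frac{(k-l)\pi}{2}\preceq D^2.
\]
Multiply this by $W$ and put $y=T(u)-ae'$.
We obtain
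\[
\sum_{k=0}^\rho b^{2(\rho-k)}\chi_k(y\circ y)=\prod_j\bigl((T(\lambda_j)-a)^2+b^2\bigr)\preceq Z\preceq C_2.
\]
Each term on the left is SOS by Lemma~\ref{lem:chi}, and $b^2\ge1$.
Keeping only $k=1$ gives $|y|^2\preceq C_2$.

\emph{Step 5: conclusion.}
For $t\le0$, \eqref{eq:cheb} gives $T(t)-a\ge1/2+2m^2|t|$.
Hence $t+m^{-2}(T(t)-a)^2$ is nonnegative on $\R$, and so is a sum of two squares.
It follows that $s^\top u+m^{-2}s^\top(y\circ y)$ is SOS for $s\in\K$.
By (S) and Step~4,
\[
s^\top(y\circ y)\preceq C\|s\|\,|y|^2\preceq CC_2\|s\|.
\]
Thus $s^\top u+C\|s\|m^{-2}\succeq0$.
Undo the scaling of $u$ and sum over the simple ideals.
\end{proof}

\begin{proposition}\label{prop:zvpupper}
Under {\rm(D2)}, $\epsilon_r^{\rm ZVP}\le Cr^{-2}$ for all $r\ge1$.
\end{proposition}
\begin{proof}
Let $A\in\COP$ with $\|A\|\le1$.
For $y=(y',y_0)\in S^n$, the quadratic function $F_y(x)=q_A(x)+\|x-Ry'\|^2$ is convex, and it is nonnegative on $B$.
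Let $\bar x$ minimize it on $B$, and put $s=\nabla F_y(\bar x)-(\nabla F_y(\bar x)^\top\bar x)e$.
First-order optimality gives $s\in\K$, and $\|s\|\le C$.
On $H$,
\[
F_y(x)=F_y(\bar x)+s^\top x+(x-\bar x)^\top(A+I)(x-\bar x).
\]
By Lemma~\ref{lem:linear}, $G_y\coloneqq F_y+Cm^{-2}\in\T_{Cm}$ for large $m$, with $C$ independent of $A$ and $y$.

Introduce a variable $\zeta$, and let $\xi=(x/R,\zeta)$.
Take $\kappa$ from Lemma~\ref{lem:kernel} with $k=n+1$.
Whenever $\|\xi\|=1$,
\[
q_A(x)+Cm^{-2}+R^2\gamma_1=\int_{S^n}\kappa(\xi^\top y)^2\bigl(G_y(x)+R^2(\zeta-y_0)^2\bigr)\,dy.
\]
The integrand is a polynomial in $y$ of degree $O(m)$.
By Carath\'eodory's theorem, integration of such polynomials is a finite positive combination of point evaluations.
The right-hand side is therefore a finite sum of terms $\psi(x,\zeta)^2G(x)$ with $\deg\psi=O(m)$ and $G\in\T_{Cm}$.

Using $\zeta^2=1-\|x\|^2/R^2$, write $\psi=\psi_0(x)+\zeta\psi_1(x)$.
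Averaging over $\pm\zeta$ replaces $\psi^2$ by $\psi_0^2+(1-\|x\|^2/R^2)\psi_1^2$.
The resulting identity holds for $\|x\|\le R$, hence for all $x$.
By \eqref{eq:ball} and $\gamma_1\le Cm^{-2}$, we conclude that $q_A+Cm^{-2}\in\T_{Cm}$.
This proves the bound for large $r$.
The remaining levels are covered because $\epsilon_0^{\rm ZVP}\le R^2$ by \eqref{eq:ball}.
\end{proof}

\subsection{Convergence rate of the NN-type hierarchy}
In classes (b) and (d), $\E$ contains one of the subalgebras $\R^5$, $\Sy^3$, and $\R^2\times\Sy^2$.
We regard each as an algebra $\F$ of block diagonal real symmetric matrices.
Let $\F_0\coloneqq\{v\in\F\mid v_{11}=0\}$.
For $v\in\F_0$, write
\[
v=\begin{pmatrix}0&w^\top\\w&Y\end{pmatrix},\qquad U(v)\coloneqq\begin{pmatrix}1&w^\top\\0&Y\end{pmatrix}.
\]

\begin{lemma}\label{lem:horn}
On each of these three algebras there is a quadratic form $Q$, nonnegative on $\F_+$, such that $G(v)\coloneqq Q(U(v)^\top U(v))$ is not SOS on $\F_0$.
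\end{lemma}
\begin{proof}
For $\R^5$, take the Horn form
\[
Q_{\rm H}(t_0,\dots,t_4)=(t_1+t_2-t_0-t_3-t_4)^2+4t_1t_3+4t_2t_4-4t_3t_4.
\]
It is copositive, but $Q_{\rm H}(y_0^2,\dots,y_4^2)$ is not SOS~\cite{HN1963,Parrilo2000}.
The dehomogenization at $y_0=1$ is therefore not SOS either.

For $\Sy^3$, we use a form that appears, up to congruence, in~\cite[Lemma~4.8]{N2026b}:
\[
Q\begin{pmatrix}t&w^\top\\w&z\end{pmatrix}=(z_{11}-z_{22})^2+4z_{12}^2+t^2+2t(z_{11}+z_{22})-4\|w\|^2.
\]
If $\lambda_1\ge\lambda_2$ are the eigenvalues of $z$, it equals $(\lambda_1-\lambda_2-t)^2+4(t\lambda_1-\|w\|^2)$.
This is nonnegative on $\Sy^3_+$.
For $Y=\Diag(y_1,y_2)$, expansion gives $G=Q_{\rm H}(1,w_1^2,w_2^2,y_1^2,y_2^2)$, which is not SOS.

For $\R^2\times\Sy^2$, take
\[
Q(t_1,t_2,z)=(t_1-t_2)^2+2t_1(z_{11}+z_{12})+2t_2(z_{22}+z_{12})+z_{12}^2.
\]
It equals $(t_1-t_2+z_{12})^2+2(t_1-t_2)z_{11}+2t_2(z_{11}+2z_{12}+z_{22})$.
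So it is nonnegative on $\F_+$ when $t_1\ge t_2$, and by symmetry also when $t_1\le t_2$.

Suppose that $G$ is SOS.
Homogenizing and averaging over the signs of $y_1$ and $y_2$ gives
\[
Q(y_1^2,y_2^2,Y^2)=\|a_1y_1^2+a_2y_2^2+b(Y)\|^2+y_1^2P_1(Y)+y_2^2P_2(Y)+\nu y_1^2y_2^2.
\]
Here $a_1,a_2$ are vectors, $b$ is a vector of quadratic forms, $P_1,P_2$ are nonnegative quadratic forms, and $\nu\ge0$.
Evaluation at $(1,1,0)$ gives $a_1+a_2=0$.
Put $z=Y^2$.
Then $\|b(Y)\|=|z_{12}|=|Y_{12}(Y_{11}+Y_{22})|$.
Each entry of $b$ thus vanishes on two distinct planes, so $b(Y)=z_{12}b_0$ for a constant vector $b_0$.
Comparing the terms of the form $y_i^2$ times a quadratic in $Y$ yields
\[
z_{ii}+(1-a_i^\top b_0)z_{12}\ge0\qquad(z\in\Sy^2_+,\ i=1,2).
\]
This forces $a_1^\top b_0=a_2^\top b_0=1$, contradicting $a_1+a_2=0$.
\end{proof}

\begin{proposition}\label{prop:nn}
In classes {\rm(b)} and {\rm(d)}, $\epsilon_r^{\rm NN}=\Theta(r^{-4})$.
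\end{proposition}
\begin{proof}
The upper bound is the rate on the sphere from~\cite{B2026}.
Appendix~\ref{apdx} proves it with the uniformity in $A$ that we need.

By monotonicity, it remains to exclude $r^4\epsilon_r^{\rm NN}\to0$ along a subsequence.
Along such a subsequence, put $d=r+2$ and choose $\epsilon>\epsilon_r^{\rm NN}$ and $\delta>0$ with
\[
\epsilon\delta^{-4}\to0,\qquad d\delta\to0.
\]
Take $\F$ and $Q$ from Lemma~\ref{lem:horn}.
Let $\Pi$ be the orthogonal projection onto $\F$, and let $\Delta=\Diag(\delta,1,\dots,1)$.
The form $z\mapsto Q(\Delta(\Pi z)\Delta)$ lies in $\COP$.
After scaling $Q$ once, its norm is at most one for all $\delta\le1$.

Let $\varrho$ be the norm of $E_{11}$ in $\E$.
By the choice of $\epsilon$, there is a vector $\Psi$ of forms of degree $d$ with
\begin{equation}\label{eq:Psi}
Q(\Delta x^2\Delta)+\epsilon\varrho^4=\|\Psi(x)\|^2\qquad(x\in\F,\ \|x\|=\varrho),
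\end{equation}
where elements of $\F$ are measured in the norm of $\E$.
By the Peirce decomposition, $\F_0$ is orthogonal to $E_{11}$.
Hence the smooth map
\[
x(v)=\cos(\|v\|/\varrho)E_{11}+\varrho\sin(\|v\|/\varrho)\,v/\|v\|\qquad(v\in\F_0)
\]
takes its values in the sphere of \eqref{eq:Psi}.
The entries of $x(v)\Delta$ are at most $C(\delta+\|v\|)$ in absolute value.
So $\|\Psi(x(v))\|\le C(d^{-1}+\|v\|)^2$ for large $r$.

For unit vectors $v$ and $a$, the function $\theta\mapsto a^\top\Psi(x(\varrho\theta v))$ is a trigonometric polynomial of degree at most $d$.
Let $\Psi_2$ be the second-order Taylor polynomial of $\Psi(x(v))$ at $v=0$.
Lemma~\ref{lem:growth} and Cauchy's estimates give
\[
\|\Psi(x(v))-\Psi_2(v)\|\le Cd\|v\|^3\qquad(\|v\|\le\varrho/d).
\]
For fixed $v$, the vectors $\delta^{-2}\Psi(x(\delta v))$ and $\delta^{-2}\Psi_2(\delta v)$ thus differ by $O(d\delta)$.
Moreover, $x(\delta v)\Delta=\delta U(v)+O(\delta^2)$.
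Dividing \eqref{eq:Psi} by $\delta^4$, we find that
\[
\|\delta^{-2}\Psi_2(\delta v)\|^2\to G(v)\qquad\text{for every }v\in\F_0.
\]
So $G$ is a limit of SOS polynomials of degree at most four, and is itself SOS.
This contradicts Lemma~\ref{lem:horn}.
\end{proof}

\subsection{Complete comparison}
We use two known exactness results, stated here for quadratic forms.
By Diananda's theorem~\cite{Diananda1962}, $\COP(\R_+^k)=\Sy^k_+ +\PP$ for $k\le4$.
Let $J(z)=z_1^2-z_2^2-\dots-z_k^2$ be the determinant of the factor $\Lo^k$.
By Sturm and Zhang~\cite[Theorems~1 and~3]{SZ2003} (see also~\cite[Theorems~2.11 and~2.12]{N2026b}),
\begin{equation}\label{eq:SZ}
\begin{aligned}
\COP(\Lo^k)&=\cl(\Sy^k_+ +\R_+J),\\
\COP(\R_+\times\Lo^k)&=\cl(\Sy^{k+1}_+ +\R_+J+\PP).
\end{aligned}
\end{equation}
These statements do not depend on the choice of inner product.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
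First let $\K$ be an orthant, with coordinates $z_h=\chi_{h,1}(z)$.
Suppose that a form $p$ is such that $p(x\circ x)$ is SOS.
Averaging over sign changes of $x$ writes $p(z)$ as a sum of monomials times squares, as in~\cite{ZVP2006}.
By (D2) and part (i), $\KZ{r}=\KN{r}$ for all $r$.
With Proposition~\ref{prop:nn}, this gives row (b).

Diananda's theorem, \eqref{eq:SZ}, (D2), and part (i) give row (a) and the two zeros in row (c).
The entries $\Theta(r^{-2})$ follow from part (ii), Proposition~\ref{prop:zvpupper}, and $\beta_r\le\alpha_r\le\epsilon_r^{\rm ZVP}$.
The last entry is Proposition~\ref{prop:nn}.
\end{proof}

\begin{corollary}\label{cor:all}
Fix a standard description of a symmetric cone, and let $r\ge0$.
\begin{enumerate}[(i)]
\item $\DNN_{{\rm NN},r}\subseteq\DNN_{{\rm ZVP},r}$, strictly if and only if $\K$ is nonpolyhedral of rank at least three.
\item For those cones, neither of $\DNN_{{\rm ZVP},r}$ and $\DNN_{\rm BD}$ includes the other.
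\item $\DNN_{\rm NN}\subseteq\DNN_{\rm ZVP}\cap\DNN_{\rm BD}$, strictly if and only if $\K$ is in class {\rm(d)}.
In that class, even $\DNN_{{\rm ZVP},r}\cap\DNN_{\rm BD}$ is not included in $\DNN_{\rm NN}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (i) and (iii) follow from Theorem~\ref{thm:main}, \eqref{eq:dual}, and the equality of the two hierarchies over orthants.
Proposition~\ref{prop:alpha} shows that $\DNN_{{\rm ZVP},r}\not\subseteq\DNN_{\rm BD}$.

Conversely, $I\in\DNN_{\rm BD}$.
Let $\E_h$ have rank $\rho\ge2$.
The form $2\chi_{h,2}$ lies in $\KZ{0}$, and on $\E_h$ it equals $(\tr x)^2-\tr(x\circ x)$.
Its matrix has trace $(\rho-\dim\E_h)/w_h<0$.
Hence $I\notin\DNN_{{\rm ZVP},r}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For standard descriptions, we have determined the inclusion relationships among the three GDNN cones and the exact convergence rates of the two hierarchies over all symmetric cones.
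Outside classes (a), (b), and (c), matching the NN-type GDNN cone to accuracy $\epsilon$ takes a ZVP level of order exactly $\epsilon^{-1/2}$.
Neither the BD-type constraints nor finitely many additional polynomial inequalities reduce this order.

Our constants depend on $\K$ and its description, and we have not optimized them.
The results therefore do not say which relaxation is cheaper on a given instance.
For products of second-order cones, it would be useful to know whether the constant in Proposition~\ref{prop:zvpupper} can be made to depend only on the number of factors.

\appendix
\section{Uniform Upper Bound for the NN-Type Hierarchy}\label{apdx}
For completeness, we prove that $\epsilon_r^{\rm NN}\le Cr^{-4}$ for $n\ge2$.
The rate is due to~\cite{B2026}.
A completion lemma of the following kind, also proved by matching moments, is~\cite[Lemma~10.6]{ZG2026}.

\begin{lemma}\label{lem:jet}
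There is $C=C(n)$ such that, if $\deg p\le3$ and $p(x)+\|x\|^4\ge0$ on $\R^n$, then $p(x)+C\|x\|^4$ is SOS.
\end{lemma}
\begin{proof}
By separation, it suffices to show $\mathcal L(p)\ge-C\mathcal L(\|x\|^4)$ for every linear functional $\mathcal L$ that is nonnegative on squares of quadratics.
By adding a small Gaussian integral and normalizing, we may assume that $\mathcal L$ is positive on nonzero squares and that $\mathcal L(1)=1$.
Put $M=\mathcal L(\|x\|^4)$.
It is enough to find a random vector $X$ with $\mathrm E\|X\|^4\le CM$ whose moments up to degree three agree with $\mathcal L$.
Indeed, then $\mathcal L(p)=\mathrm E\,p(X)\ge-CM$.

The mean $\bar x=\mathcal L(x)$ satisfies $\|\bar x\|^4\le M$, and $\mathcal L(\|x-\bar x\|^4)\le CM$ by (S) and Cauchy--Schwarz.
After a translation and a rotation, we may thus assume that the mean is zero and that the covariance is $\Sigma=\Diag(s_1^2,\dots,s_n^2)$ with $s_1\ge\dots\ge s_n>0$.

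For $i\le j\le l$, Cauchy--Schwarz gives $|\mathcal L(x_ix_jx_l)|\le s_l\sqrt M$.
Let $e_1,\dots,e_n$ be the coordinate vectors.
By polarization, the symmetrization of $e_i\otimes e_j\otimes e_l$ is $(48s_j^2s_l)^{-1}$ times a signed sum of the tensors $v^{\otimes3}$ with
\[
v=\pm s_je_i\pm s_je_j\pm s_le_l.
\]
These vectors satisfy $\|v\|\le3s_j$ and $9\Sigma-vv^\top\in\Sy^n_+$.
After scaling them by a constant, the third-moment tensor becomes a sum $\sum_\nu t_\nu v_\nu^{\otimes3}$ of at most $8n^3$ terms, where
\[
|t_\nu|\,\|v_\nu\|^2\le C\sqrt M,\qquad \Sigma'\coloneqq\Sigma-\sum_\nu v_\nu v_\nu^\top\in\Sy^n_+.
\]

Let $\xi_\nu$ be independent variables of mean zero, each supported on the two roots of $\xi^2=t_\nu\xi+1$.
Their second, third, and fourth moments are $1$, $t_\nu$, and $1+t_\nu^2$.
Let $X$ be $\sum_\nu\xi_\nu v_\nu$ plus an independent centered Gaussian vector with covariance $\Sigma'$.
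It has the required moments.
Minkowski's inequality and $s_1^4\le M$ give $\mathrm E\|X\|^4\le CM$.
\end{proof}

Let $A\in\COP$ with $\|A\|\le1$, and put $f(x)=q_A(x\circ x)\ge0$.
For each $y$ we have $f(y+v)=p_y(v)+f(v)$ with $\deg p_y\le3$.
By (S), $C\|v\|^4\pm f(v)$ are SOS, with $C$ independent of $A$.
In particular, $p_y(v)+C\|v\|^4\ge0$.
Lemma~\ref{lem:jet} then shows that $f(x)+C\|x-y\|^4$ is SOS in $x$, with a larger $C$ independent of $A$ and $y$.

Multiply by the kernel $\kappa(x^\top y)^2$ of Lemma~\ref{lem:kernel} and integrate over $y\in S^{n-1}$.
On the unit sphere, $f+Cm^{-4}$ then equals a sum of squares of polynomials of degree at most $d=(n+2)m+2$.
By averaging over $\pm x$, we may assume that each of these polynomials is even or odd.
Homogenizing with powers of $\|x\|^2$ shows that $\|x\|^{2d-4}(f(x)+Cm^{-4}\|x\|^4)$ is SOS.
Thus $A+Cm^{-4}ee^\top\in\KN{(n+2)m}$.
Since $\epsilon_0^{\rm NN}$ is finite, the bound follows for all $r\ge1$.

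\end{document}
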